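# Anomalous Duality for Separately Convex Hamiltonians

Claude

*Autonomous unpublished manuscript*

For a Lagrangian $L(x,y)=\langle Ax,y\rangle-H(x,y)$, Auchmuty's anomalous dual principle compares $\inf_x\sup_y L$ with $\inf_y\sup_x L$. We prove that these values coincide when the spaces are reflexive, $A$ is invertible, and $H$ is convex in each variable separately, bounded on bounded sets, superlinear, and comparable in size to a convex function. No compactness, differentiability or joint convexity is assumed, and the infima need not be attained. Comparability may be omitted if $A^{-1}$ is compact or if both values are finite. Under power growth conditions, the theorem yields a surjectivity result for non-monotone operators, dual principles for elliptic and dynamical systems, and a Legendre-type duality that preserves quasiconvexity for a class of planar integrands.

## 1. INTRODUCTION

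A Hamiltonian system has one variational principle in the positions and another in the momenta. Both arise from a Lagrangian $L(x,y)=\langle Ax,y\rangle-H(x,y)$ by eliminating a variable. If $H$ is concave in $x$ and convex in $y$, the minimax theorem relates them. If $H$ is convex in each variable, either variable is eliminated by maximizing, and two non-convex minimization problems remain. Auchmuty [2] called the second the anomalous dual of the first and put forward the identity

$$\inf_x\sup_y L(x,y)=\inf_y\sup_x L(x,y).\tag{1.1}$$

He showed that the two reduced functionals agree at each solution of Hamilton's equations, and he proved (1.1) for invertible $A$ when $H(x,y)=k(x)+l(y)$. That case is a form of the duality of Toland [18, 19] and Singer [16]. For jointly convex $H$, the identity follows from the dual action of Clarke and Ekeland [6]. We know of no general theorem beyond these cases. Statements of this kind occur in Gao's bi-duality theory [13], to which counterexamples are given in [17]. Zhang's recent Morse-theoretic comparison of dual problems [20] concerns differences and ratios of convex functions.

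Our main result, Theorem 4.4, is that separate convexity suffices. Let the spaces be reflexive, let $A$ be invertible, and let $H$ be separately convex, bounded on bounded sets and superlinear. Then (1.1) holds if both sides are finite. It holds with no finiteness assumption if $A^{-1}$ is compact, or if $H$ is comparable in size to a convex function.

The compact case follows quickly from a fixed-point theorem. Without compactness that method is unavailable, and local minima of the two problems need not even correspond. We proceed in two steps. In Section 3, an almost minimizing point of one problem is used to construct an almost equally good point of the other. In Section 4, a continuation argument shows that the two values are finite together.

Section 2 fixes the setting. Section 5 compares solutions and mountain-pass levels under compactness assumptions, and Section 6 shows what is lost when hypotheses are removed. Sections 7–10 contain examples. Our terminology from convex analysis follows [9].

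## 2. HAMILTONIANS AND DUAL PRINCIPLES

Unless otherwise stated, $X$ and $Y$ are real reflexive Banach spaces. Our $Y$ is the space called $Y^*$ in [2]. Given $L:X\times Y\to\mathbb R$, put

$$f(x)=\sup_{y\in Y}L(x,y),\qquad h(y)=\sup_{x\in X}L(x,y).\tag{2.1}$$

The primal problem $(\mathcal P)$ is to minimize $f$, and the anomalous dual problem $(\mathcal P^\otimes)$ is to minimize $h$. Their values are $\alpha$ and $\alpha^\otimes$.

The partial polars of a Hamiltonian $H$ on $X\times Y$ are

$$H^\circ(x,\eta)=\sup_{y}\,[\langle\eta,y\rangle-H(x,y)],\qquad H^\#(\xi,y)=\sup_x\,[\langle\xi,x\rangle-H(x,y)],$$

where $\eta\in Y^*$ and $\xi\in X^*$. When $L=\langle Ax,y\rangle-H$, one has

$$f(x)=H^\circ(x,Ax),\qquad h(y)=H^\#(A^*y,y).\tag{2.2}$$

For a closed, densely defined operator $A$ from $X$ to $Y^*$, we take (2.2) as the definition of $f$ on $D(A)$ and of $h$ on $D(A^*)$. If $A$ is bijective, then $K=A^{-1}$ is bounded. In the variables $\eta=Ax$ and $\xi=A^*y$, the functionals become

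$$f(\eta)=H^\circ(K\eta,\eta),\qquad h(\xi)=H^\#(\xi,K^*\xi).\tag{2.3}$$

We shall mostly use (2.3), allowing $K:Y^*\to X$ to be *any* bounded linear operator. Interchanging $X$ and $Y$ then interchanges the two problems. We write $\alpha(H)$ and $\alpha^\otimes(H)$ to show the dependence on $H$. Note that

$$H\le H'+c\quad\text{implies}\quad \alpha(H)\ge\alpha(H')-c\ \text{ and }\ \alpha^\otimes(H)\ge\alpha^\otimes(H')-c.\tag{2.4}$$

Consider the following conditions on $H:X\times Y\to\mathbb R$.

**(H1)** $H$ is convex in each variable separately and bounded on bounded sets.

**(H2)** $H(x,y)/(\|x\|+\|y\|)\to\infty$ as $\|x\|+\|y\|\to\infty$.

**(H3)** There are a convex function $\Gamma$ on $X\times Y$ and constants $M\ge1$, $M'$ such that $\Gamma\le H\le M\Gamma+M'$.

Condition (H3) restricts only the size of $H$. It holds whenever $H$ has matching upper and lower bounds of the order $\|x\|^p+\|y\|^q$ with $p,q>1$.

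**Lemma 2.1.** *Assume (H1) and (H2). Then $H$ is bounded below, the suprema defining $H^\circ$ and $H^\#$ are attained, and $H,H^\circ,H^\#$ are Lipschitz on bounded sets. Moreover,*

$$\|\eta\|\le H^\circ(x,\eta)+\sup_{\|y\|\le1}H(x,y),\tag{2.5}$$

*and the corresponding inequality holds for $H^\#$.*

*Proof.* A convex function of modulus at most $m$ on a ball of radius $R+1$ has Lipschitz constant $2m$ on the concentric ball of radius $R$. Applying this in each variable shows that $H$ is Lipschitz on bounded sets. It is bounded below by (H1) and (H2).

For $(x,\eta)$ in a bounded set, (H2) lets us restrict the supremum defining $H^\circ$ to a fixed, weakly compact ball. This gives attainment and the Lipschitz bound. Restricting $y$ to the unit ball gives (2.5). ∎

We include the known convex case because the continuation argument starts from it.

**Lemma 2.2.** *If $H$ obeys (H1) and (H2) and is convex on $X\times Y$, then $\alpha=\alpha^\otimes$.*

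*Proof.* Given $\eta$, put $x=K\eta$ and let $y$ attain the supremum defining $f(\eta)$. By the Hahn–Banach theorem there is a $\xi$ with $(\xi,\eta)\in\partial H(x,y)$. Since $\langle\xi,x\rangle=\langle\eta,K^*\xi\rangle$, the subgradient inequality gives

$$\langle\xi,x'\rangle-H(x',K^*\xi)\le\langle\eta,y\rangle-H(x,y)\qquad\text{for all }x'.$$

Thus $h(\xi)\le f(\eta)$, so $\alpha^\otimes\le\alpha$. The other inequality follows by symmetry. ∎

We shall use two theorems of Fan. Let $B$ be a non-empty, weakly compact, convex set.

**(F1)** [10] If $V$ is convex and $\Phi:B\times V\to\mathbb R$ is concave and weakly u.s.c. in the first variable and convex in the second, then $\max_B\inf_V\Phi=\inf_V\max_B\Phi$.

**(F2)** [11] If $\varphi:B\times B\to\mathbb R$ is weakly l.s.c. in the first variable, concave in the second, and zero on the diagonal, then $\varphi(\xi,\cdot)\le0$ for some $\xi\in B$.

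## 3. MINIMIZING SEQUENCES FOR SEPARATELY CONCAVE LAGRANGIANS

In this section $L$ need not have a bilinear part. Suppose $L$ is smooth and the maximizer $\hat x$ of $L(\cdot,z)$ depends smoothly on $z$. At a minimum of $h$, the derivative of $L(\hat x,\cdot)$ then vanishes, so by concavity $L(\hat x,\cdot)$ has a *maximum* there.

The next theorem is an approximate version of this observation which needs no smoothness. Its proof combines Ekeland's principle [8], Danskin's argument for differentiating a maximum, and averaging over a sequence of directions, a standard smoothing device (see [14]). Averaging is used because it preserves concavity in both variables.

**Theorem 3.1.** *Let $C$ be a non-empty, weakly compact, convex subset of a Banach space. Let $B_\rho$ denote the closed ball of radius $\rho$ about a point $z_0$ of a Banach space $Z$. Suppose $L:C\times B_3\to\mathbb R$ is concave and $\Lambda$-Lipschitz in each variable, and put $h(z)=\max_{x\in C}L(x,z)$. If $0<\lambda<1$ and*

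$$h(z_0)<\inf_{B_3}h+\lambda^2,$$

*then there is an $\hat x\in C$ with*

$$L(\hat x,z_0)\ge h(z_0)-(\Lambda+1)\lambda,\qquad \sup_{z\in B_1}L(\hat x,z)\le h(z_0)+3\lambda.\tag{3.1}$$

*Proof.* Take $z_0=0$.

*Step 1: Reduction to separable $Z$.* Construct increasing sequences of separable closed convex sets $C_n\subset C$ and separable closed subspaces $Z_n\subset Z$ as follows. The set $C_{n+1}$ contains a maximizer of $L(\cdot,z)$ for each $z$ in a countable dense subset of $Z_n\cap B_3$. The space $Z_{n+1}$ contains a maximizing sequence for $\sup_{B_1}L(x,\cdot)$, for each $x$ in a countable dense subset of $C_n$.

Let $C'$ and $Z'$ be the closures of the unions. Since $L$ is Lipschitz, replacing $(C,Z)$ by $(C',Z')$ changes neither $h$ on $Z'\cap B_3$ nor $\sup_{B_1}L(x,\cdot)$ for $x\in C'$. We may therefore assume that $Z$ is separable.

*Step 2: Smoothing.* Choose $0<r<1$ with

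$$h(0)+2\Lambda r<\inf_{B_3}h+\lambda^2.\tag{3.2}$$

Let $(d_j)_{j\ge1}$ be dense in $B_1$, and let $V$ be its linear span. Put $r_j=2^{-j}r$ and $w=\sum_j\tau_jd_j$, where the $\tau_j$ are independent and uniformly distributed on $[-r_j,r_j]$. For $z\in B_2$ define

$$L_r(x,z)=\mathbb E\,L(x,z+w),\qquad h_r(z)=\max_{x\in C}L_r(x,z).$$

Then $L_r$ is concave and $\Lambda$-Lipschitz in each variable, hence weakly u.s.c. in $x$. Both $|L_r-L|$ and $|h_r-h|$ are at most $\Lambda r$.

In the interior of $B_2$, the derivative of $L_r(x,\cdot)$ in the direction $d_j$ is

$$\frac1{2r_j}\,\mathbb E\big[L(x,z+w_j+r_jd_j)-L(x,z+w_j-r_jd_j)\big],\qquad w_j=w-\tau_jd_j .$$

This is $(\Lambda/r_j)$-Lipschitz in $z$, uniformly in $x$.

By (3.2), $h_r(0)<\inf_{B_2}h_r+\lambda^2$. Ekeland's principle gives $\hat z\in B_\lambda$ with $h_r(\hat z)\le h_r(0)$ and

$$h_r(z)\ge h_r(\hat z)-\lambda\|z-\hat z\|\qquad\text{for }z\in B_2.\tag{3.3}$$

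For $d\in V$, let $\ell(x,d)$ be the derivative of $L_r(x,\cdot)$ at $\hat z$ in the direction $d$. It is linear in $d$. For each $d$ there are $c_d,t_d>0$, independent of $x$, such that

$$-c_dt^2\le L_r(x,\hat z+td)-L_r(x,\hat z)-t\ell(x,d)\le0\qquad\text{for }0<t<t_d.\tag{3.4}$$

By concavity, the right-hand inequality holds whenever $\hat z+td\in B_2$.

*Step 3: One direction at a time.* Let $E$ be the weakly compact convex set of maximizers of $L_r(\cdot,\hat z)$. We claim that for each $d\in V$ there is an $\bar x\in E$ with $\ell(\bar x,d)\ge-\lambda\|d\|$.

Take $t_n\downarrow0$, and let $x_n$ maximize $L_r(\cdot,\hat z+t_nd)$. Then $L_r(x_n,\hat z)\to h_r(\hat z)$, so a weak cluster point $\bar x$ of $(x_n)$ lies in $E$. From (3.3) and (3.4),

$$t_n\ell(x_n,d)\ge L_r(x_n,\hat z+t_nd)-L_r(x_n,\hat z)\ge h_r(\hat z+t_nd)-h_r(\hat z)\ge-\lambda t_n\|d\|.$$

For fixed $t\in(0,t_d)$, the left-hand inequality in (3.4) now gives

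$$L_r(x_n,\hat z+td)\ge L_r(x_n,\hat z)-\lambda t\|d\|-c_dt^2 .$$

Weak upper semicontinuity yields

$$L_r(\bar x,\hat z+td)\ge L_r(\bar x,\hat z)-\lambda t\|d\|-c_dt^2.$$

Dividing by $t$ and letting $t\downarrow0$ proves the claim.

*Step 4: All directions at once.* The function $L_r(\cdot,\hat z)$ is constant on $E$. By (3.4), the restriction of $\ell(\cdot,d)$ to $E$ is therefore a uniform limit of the continuous concave functions

$$t^{-1}\big[L_r(\cdot,\hat z+td)-h_r(\hat z)\big].$$

So it is concave and weakly u.s.c. Apply (F1) to $\ell(x,d)+\lambda\|d\|$ on $E\times V$. By Step 3, there is an $\hat x\in E$ with $\ell(\hat x,d)\ge-\lambda\|d\|$ for every $d\in V$.

Replacing $d$ by $-d$ gives $\ell(\hat x,d)\le\lambda\|d\|$. Since $V$ is dense, concavity implies

$$L_r(\hat x,z)\le h_r(\hat z)+\lambda\|z-\hat z\|\qquad\text{for }z\in B_1.$$

By (3.2), $2\Lambda r<\lambda^2$. Hence $L(\hat x,z)\le h(0)+2\Lambda r+2\lambda\le h(0)+3\lambda$ on $B_1$. Finally,

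$$L(\hat x,0)\ge h_r(\hat z)-\Lambda\lambda-\Lambda r\ge\inf_{B_3}h-2\Lambda r-\Lambda\lambda>h(0)-\lambda^2-\Lambda\lambda .$$

This proves (3.1). ∎

**Corollary.** *Let $X$ be reflexive and $Z$ a Banach space. Let $L:X\times Z\to\mathbb R$ be separately concave and bounded on bounded sets. Suppose $L(x,z)\to-\infty$ as $\|x\|\to\infty$, uniformly for bounded $z$. If $(z_n)$ is a bounded minimizing sequence for $h=\sup_xL(x,\cdot)$, then there are a bounded sequence $(x_n)$ and positive numbers $\varepsilon_n\to0$ such that*

$$L(x_n,z_n)\ge\inf h-\varepsilon_n,\qquad L(x_n,z)\le\inf h+\varepsilon_n(1+\|z\|)\quad\text{for all }z\in Z.\tag{3.7}$$

*Proof.* As in Lemma 2.1, $L$ and $h$ are Lipschitz on bounded sets, so $\inf h$ is finite. A single ball $C$ contains the maximizers of $L(\cdot,z)$ for all $z$ within distance 3 of the sequence.

For large $n$, apply the theorem at $z_n$, with $\lambda_n\to0$ and $\lambda_n^2>h(z_n)-\inf h$. Concavity along rays from $z_n$ extends (3.1) to

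$$L(x_n,z)\le h(z_n)+(\Lambda+4)\lambda_n\max(1,\|z-z_n\|)\qquad\text{for all }z.$$

This gives (3.7). ∎

In particular, (1.1) holds for general Lagrangians of this kind when both problems have solutions, the situation discussed in [2, Section 2].

**Theorem 3.2.** *Let $L:X\times Y\to\mathbb R$ be separately concave and bounded on bounded sets. Suppose $L\to-\infty$ as either variable tends to infinity, uniformly while the other remains bounded. If both functionals in (2.1) have bounded minimizing sequences, then $\alpha=\alpha^\otimes$.*

*Proof.* Take $(x_n)$ from the corollary. The maximizers of $L(x_n,\cdot)$ lie in a fixed ball, so (3.7) gives $\limsup f(x_n)\le\alpha^\otimes$. Thus $\alpha\le\alpha^\otimes$, and the reverse inequality follows by symmetry. ∎

## 4. EQUALITY OF THE VALUES

We return to the functionals (2.3).

**Lemma 4.1.** *Assume (H1) and (H2), and let $(\xi_n)$ be a bounded minimizing sequence for $h$. Then there is a bounded sequence $(\eta_n)$ with*

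$$\limsup f(\eta_n)\le\alpha^\otimes,\qquad \langle\xi_n,K\eta_n\rangle-H(K\eta_n,K^*\xi_n)\to\alpha^\otimes.$$

*Proof.* Apply the corollary to Theorem 3.1 to $L(x,\xi)=\langle\xi,x\rangle-H(x,K^*\xi)$ on $X\times X^*$. Since $H(x_n,\cdot)$ is convex and continuous, Fenchel–Rockafellar duality [9, Chap. III] gives

$$\min\{H^\circ(x_n,\eta):\|x_n-K\eta\|\le\varepsilon_n\}=\sup_\xi\,[L(x_n,\xi)-\varepsilon_n\|\xi\|]\le\alpha^\otimes+\varepsilon_n.$$

Let $\eta_n$ attain the minimum. The sequence $(\eta_n)$ is bounded by (2.5). Also $L(x_n,\xi_n)\to\alpha^\otimes$. By Lemma 2.1, replacing $x_n$ by $K\eta_n$ changes both $H^\circ(x_n,\eta_n)$ and $L(x_n,\xi_n)$ by $O(\varepsilon_n)$. ∎

**Lemma 4.2.** *Assume (H1) and (H2). If $\alpha^\otimes>-\infty$, then $\alpha\le\alpha^\otimes$.*

*Proof.* After adding a constant, assume $H\ge0$. For $0<s<1$, let $h_s$ be the dual functional of $sH$. If $x_\xi$ attains the supremum defining $h(\xi)$, then

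$$h_s(\xi)\ge h(\xi)+(1-s)H(x_\xi,K^*\xi).$$

On a sublevel set of $h_s$, the quantity $H(x_\xi,K^*\xi)$ is therefore bounded. By (H2), so is $K^*\xi$. As $h\le h_s$, the analog of (2.5) then bounds $\xi$.

Lemma 4.1 thus applies to $sH$. For every $\xi$,

$$\alpha(H)\le\alpha(sH)\le\alpha^\otimes(sH)\le h_s(\xi)=sH^\#(\xi/s,K^*\xi).$$

The right-hand side tends to $h(\xi)$ as $s\uparrow1$. ∎

**Lemma 4.3.** *Let $H:X\times Y\to(-\infty,\infty]$ be the supremum of a non-empty, upward directed family $(H_i)$ of functions obeying (H1) and (H2). Then $H^\circ=\inf_iH_i^\circ$ and $H^\#=\inf_iH_i^\#$. Consequently,*

$$\alpha(H)=\inf_i\alpha(H_i),\qquad\alpha^\otimes(H)=\inf_i\alpha^\otimes(H_i).$$

*Proof.* Let $c>H^\circ(x,\eta)$. The sets $\{y:\langle\eta,y\rangle-H_i(x,y)\ge c\}$ are weakly compact and downward directed, and their intersection is empty. One of them is therefore empty, so $\inf_iH_i^\circ(x,\eta)\le c$. The inequality $H^\circ\le H_i^\circ$ is immediate, and $H^\#$ is treated in the same way. ∎

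**Theorem 4.4.** *Let $X,Y$ be reflexive, let $K:Y^*\to X$ be a bounded linear operator, and let $H$ obey (H1) and (H2). Then*

$$\inf_{\eta\in Y^*}H^\circ(K\eta,\eta)=\inf_{\xi\in X^*}H^\#(\xi,K^*\xi)$$

*in each of the following cases:*

*(a) both sides are finite;*

*(b) $K$ is compact;*

*(c) $H$ obeys (H3).*

*In cases (b) and (c), the common value may be $-\infty$.*

*Proof.* (a) Apply Lemma 4.2 and its symmetric counterpart.

(b) By symmetry it suffices, given $\eta_0$, to find $\xi$ with $h(\xi)\le f(\eta_0)$. Replacing $H$ by $H(K\eta_0+x,y)-\langle\eta_0,y\rangle$ leaves $h$ unchanged and moves $\eta_0$ to $0$. So assume $\eta_0=0$.

Let $R$ be a Lipschitz constant for $H$ on a product of balls about $0$ containing $\{H\le H(0,0)\}$. Then

$$H(x,y)+R\|x\|\ge\inf_{y'}H(0,y')=-f(0)\qquad\text{for all }(x,y).$$

On the ball $B=\{\|\xi\|\le R\}$, the operator $K^*$ is continuous from the weak to the norm topology. By Lemma 2.1, (F2) applies to

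$$\varphi(\xi,\zeta)=H^\#(\xi,K^*\xi)-H^\#(\zeta,K^*\xi).$$

For the resulting $\xi$, (F1) gives

$$h(\xi)=\min_{\zeta\in B}H^\#(\zeta,K^*\xi)=\sup_x\,[-R\|x\|-H(x,K^*\xi)]\le f(0).$$

(c) By (a) and symmetry, it suffices to show that $\alpha^\otimes(H)>-\infty$ implies $\alpha(H)\ge\alpha^\otimes(H)$.

The function $\Gamma$ in (H3) obeys (H1) and (H2). After adding a constant to $H$ and $\Gamma$ and enlarging $M$, we may assume

$$1\le\Gamma\le H\le M\Gamma.$$

Define

$$I=\{s\in(0,1]:\alpha(sH)\ge\alpha^\otimes(H)\}.$$

By (2.4) and Lemma 2.2,

$$\alpha(H/M)\ge\alpha(\Gamma)=\alpha^\otimes(\Gamma)\ge\alpha^\otimes(H),$$

so $1/M\in I$. The primal functional of $sH$ is $sH^\circ(K\eta,\eta/s)$, which is continuous in $s$ for each $\eta$. Hence $I$ has a largest element $s_*$.

Fix $0<s<s_*$. Let $a$ be the maximum of finitely many continuous affine minorants of $\Gamma$. The function $H_a=sH+(1-s)a$ obeys (H1) and (H2). Since $a$ grows at most linearly, (H2) also gives

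$$H_a\le s_*H+\text{constant}.$$

Both values of $s_*H$ are finite, so by (2.4) both values of $H_a$ are finite. They are equal by (a).

The functions $H_a$ form an upward directed family with supremum $sH+(1-s)\Gamma$. Lemma 4.3 therefore gives

$$\alpha\big(sH+(1-s)\Gamma\big)=\alpha^\otimes\big(sH+(1-s)\Gamma\big)\ge\alpha^\otimes(H).$$

On the other hand,

$$\Big(s+\frac{1-s}{M}\Big)H\le sH+(1-s)\Gamma.$$

Thus $s+(1-s)/M\in I$. Letting $s\uparrow s_*$ gives $s_*+(1-s_*)/M\le s_*$, so $s_*=1$. ∎

**Corollary.** *Let $H:X\times Y\to(-\infty,\infty]$ be the pointwise supremum of a non-empty family of functions obeying (H1)–(H3). Then, for all $x_0\in X$ and $y_0\in Y$,*

$$\inf_\eta\,[H^\circ(x_0+K\eta,\eta)-\langle\eta,y_0\rangle]=\inf_\xi\,[H^\#(\xi,y_0+K^*\xi)-\langle\xi,x_0\rangle].\tag{4.1}$$

*The common value is concave in $x_0$ and concave in $y_0$.*

*Proof.* The class of functions obeying (H1)–(H3) is closed under translations and finite maxima. Apply Theorem 4.4(c) and Lemma 4.3 to $H(x_0+\cdot,y_0+\cdot)$. The left-hand side of (4.1) is an infimum of affine functions of $y_0$, and the right-hand side is an infimum of affine functions of $x_0$. ∎

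The same class is closed under adding continuous affine functions. The corollary therefore allows one to add any proper, convex, l.s.c. function to a Hamiltonian obeying (H1)–(H3), for example the indicator function of a non-empty closed convex set.

## 5. CORRESPONDENCE OF SOLUTIONS AND MOUNTAIN PASSES

Following [2], call $(\eta,\xi)$ an anomalous critical point if Hamilton's equations

$$\xi\in\partial_1H(K\eta,K^*\xi),\qquad\eta\in\partial_2H(K\eta,K^*\xi)\tag{5.1}$$

hold. At such a point $f(\eta)=h(\xi)$.

**Theorem 5.1.** *Assume (H1), (H2) and $\alpha=\alpha^\otimes$, and let $\hat\xi$ solve $(\mathcal P^\otimes)$. Suppose either that $K$ is compact, or that every maximizing sequence for $\langle\hat\xi,\cdot\rangle-H(\cdot,K^*\hat\xi)$ has a norm-convergent subsequence. Then $(\mathcal P)$ has a solution $\hat\eta$ for which $(\hat\eta,\hat\xi)$ obeys (5.1).*

*Proof.* Apply Lemma 4.1 with $\xi_n=\hat\xi$. Along a subsequence, $\eta_n\rightharpoonup\hat\eta$, and either assumption gives $K\eta_n\to K\hat\eta$ in norm. Since $H^\circ$ is Lipschitz on bounded sets and weakly l.s.c. in $\eta$, one has $f(\hat\eta)\le\alpha^\otimes$. Hence $\hat\eta$ solves $(\mathcal P)$. Moreover,

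$$\langle\hat\xi,K\hat\eta\rangle-H(K\hat\eta,K^*\hat\xi)=h(\hat\xi)=f(\hat\eta),$$

and these two equalities are (5.1). ∎

For superquadratic Hamiltonians, the values are usually $-\infty$ and one looks for mountain passes instead. Suppose $H\ge H(0,0)=0$, so that $f(0)=h(0)=0$. Define the *pass level* of $f$ to be the infimum of those $c>0$ for which the component of $0$ in $\{f<c\}$ is unbounded, and likewise for $h$.

**Theorem 5.2.** *Assume (H1), (H2) and $H\ge H(0,0)=0$, and let $K$ be compact. Then $f$ and $h$ have the same pass level.*

*Proof.* Fix $c>0$ and suppose the component $U$ of $0$ in $\{h<c\}$ is bounded. It is open, and $h=c$ on $\partial U$. Let $\eta(t)$, $0\le t\le1$, be a path in $\{f<c\}$ starting at $0$. By symmetry, it suffices to bound $\eta(1)$ independently of the path.

Choose $0<\varepsilon<c-\max_tf(\eta(t))$. There is a continuous map $G:X\times Y\to X^*$ with

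$$H^\#(G(x,y),y)\le\langle G(x,y),x\rangle-H(x,y)+\varepsilon.\tag{5.2}$$

Indeed, an element of $\partial_1H(x_0,y_0)$ satisfies this inequality near $(x_0,y_0)$, and the inequality is convex in $G$. A partition of unity combines these local choices.

Consider the maps $\xi\mapsto sG(0,K^*\xi)$ for $0\le s\le1$, followed by $\xi\mapsto G(K\eta(t),K^*\xi)$ for $0\le t\le1$. They form a compact homotopy on $\overline U$ starting from the zero map.

At a fixed point of the first kind, $h(\xi)\le\varepsilon<c$. This follows from (5.2), the convexity of $H^\#$ in its first variable, and $H\ge0$. At a fixed point of the second kind, $h(\xi)\le f(\eta(t))+\varepsilon<c$. So no fixed point lies on $\partial U$.

Leray–Schauder degree now gives $\xi\in U$ with $\xi=G(x,K^*\xi)$, where $x=K\eta(1)$. By (5.2),

$$\langle\xi,x\rangle-H(x,K^*\xi)\ge\inf_Uh-c.$$

Since $U$ is bounded, (H2) bounds $x$, and (2.5) then bounds $\eta(1)$. ∎

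## 6. THE ROLE OF THE HYPOTHESES

We first determine the operators for which the original form (2.2) of the duality is valid. An operator $A$ is *bounded below* if $\|Ax\|\ge m\|x\|$ on $D(A)$ for some $m>0$.

**Theorem 6.1.** *Let $A$ be a closed, densely defined operator from $X$ to $Y^*$. The functionals (2.2) have equal infima for every $H$ obeying (H1)–(H3) if and only if $A$ and $A^*$ are both bounded below or neither is.*

*Proof.* If both are bounded below, then $A$ is bijective and Theorem 4.4 applies.

If $A$ is not bounded below, choose $x_n$ with $\|Ax_n\|\le1$ and $\|x_n\|\to\infty$. Since $H\ge\|x\|+\|y\|-C$, one has $f(x_n)\le C-\|x_n\|$, so $\alpha=-\infty$. Likewise $\alpha^\otimes=-\infty$ if $A^*$ is not bounded below.

Finally, suppose $\|Ax\|\ge m\|x\|$ but $A^*$ is not bounded below. Then $H=\frac m2(\|x\|^2+\|y\|^2)$ gives $\alpha=0$ and $\alpha^\otimes=-\infty$. The remaining case is symmetric. ∎

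This explains why the gradient, used in [2, Section 12], is unsuitable in two or more dimensions: its adjoint vanishes on divergence-free fields.

Separate convexity is also the right condition on $H$.

**Proposition 6.2.** *Let $H$ be bounded on bounded sets and obey (H2) and (H3). Let $H_1$ and $H_2$ be its closed convex envelopes in the first and second variables. Then (4.1) holds for all $K,x_0,y_0$ if and only if $H_1=H_2$.*

*Proof.* For $K=0$, (4.1) reads $-H_2(x_0,y_0)=-H_1(x_0,y_0)$. Conversely, if $H_1=H_2$, this function obeys (H1)–(H3) and has the same partial polars as $H$. ∎

Next take $X=Y=\ell^2$ and $K=I$. Let $S$ be the unilateral shift, and put

$$H_0(x,y)=\langle x,y\rangle-2\langle Sx,y\rangle+\tfrac12\|x\|^2+\tfrac12\|y\|^2.$$

This Hamiltonian is smooth and uniformly convex in each variable, but

$$f(x)=\tfrac32\|x\|^2,\qquad h(y)=2\|S^*y\|^2-\tfrac12\|y\|^2.$$

Thus $\alpha=0$ and $\alpha^\otimes=-\infty$. So (H2) cannot be replaced by superlinearity in each variable separately.

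The Hamiltonian $\max(H_0,\|x\|^2+\|y\|^2-1)$ obeys (H1)–(H3) and has the same $f$ and $h$ near $0$. The origin is a strict local minimum of $f$ and is not a local minimum of $h$. Hence local minima need not correspond in the setting of Theorem 4.4(c), and the correspondence stated in [2, Theorem 6.3] needs a further hypothesis in infinite dimensions.

Reflexivity cannot simply be omitted either. Let $X$ be non-reflexive, let $Y=X^*$, and choose $z\in X^{**}$ at distance 1 from $X$. Take

$$L(x,y)=\langle x,y\rangle-\tfrac\varepsilon2\|x\|^2-\tfrac12\|y\|^2-\langle z,y\rangle,\qquad 0<\varepsilon<(1+\|z\|)^{-2}.$$

Then $h(0)=0$, whereas $f(x)=\frac12\|x-z\|^2-\frac\varepsilon2\|x\|^2$ has a positive infimum.

We do not know whether (H3) can be dropped for non-compact $K$. By Theorem 4.4(a), exactly one of the two values would be $-\infty$ in any counterexample.

## 7. EXAMPLE I: NON-MONOTONE OPERATOR EQUATIONS

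Let $1<p<\infty$ and $p'=p/(p-1)$, and put $N(x,y)=\|x\|^p+\|y\|^{p'}$ on $X\times X^*$.

**Theorem 7.1.** *Let $X$ be reflexive and $c,C>0$. Let $D:X\times X^*\to[0,\infty)$ be separately convex, with $D\le C(1+N)$. Suppose that for every $x$ there is a $y$ with*

$$D(x,y)=0,\qquad\langle x,y\rangle\ge cN(x,y)-C.$$

*Then for every $y$ there is an $x$ with $D(x,y)=0$.*

*Proof.* Take $Y=X^*$, $K=I$ and

$$H(x,y)=\max\{cN(x,y)-C,\ \langle x,y\rangle+D(x,y)\}.$$

This obeys (H1)–(H3), and $L=\langle x,y\rangle-H\le-D\le0$. By assumption $f\equiv0$, so Theorem 4.4 gives $h\ge0$. At a maximizer $x$ of $L(\cdot,y)$, one therefore has $D(x,y)=0$. ∎

For example, let $T:X\to X^*$ be monotone and hemicontinuous, with $\|Tx\|\le C(1+\|x\|^{p-1})$ and $\langle Tx,x\rangle\ge c\|x\|^p-C$. Fitzpatrick's construction [12] gives

$$D(x,y)=\sup_{x'}\langle y-Tx',x'-x\rangle,$$

which vanishes exactly on the graph of $T$. One recovers the Browder–Minty surjectivity theorem under these growth conditions.

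The theorem itself assumes neither monotonicity nor weak continuity. For instance, $D$ may be the norm of a continuous bi-affine map into any Banach space. Separately convex functions of the form $\langle x,y\rangle+D$ also underlie the theory of bipotentials for non-associated constitutive laws [5].

## 8. EXAMPLE II: INTEGRAL FUNCTIONALS AND ELLIPTIC SYSTEMS

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $1<p,q<\infty$. Call a Carathéodory function $\mathcal H:\Omega\times\mathbb R^n\times\mathbb R^m\to\mathbb R$ *admissible* if it is convex in $u$ and in $v$ separately and

$$c(|u|^p+|v|^q)-b(\omega)\le\mathcal H(\omega,u,v)\le C(|u|^p+|v|^q)+b(\omega)\tag{8.1}$$

for some $c,C>0$ and $b\in L^1(\Omega)$.

**Theorem 8.1.** *Let $\mathcal H$ be admissible, or the limit of an increasing sequence of admissible integrands with the same exponents. Let $K:L^{q'}(\Omega;\mathbb R^m)\to L^p(\Omega;\mathbb R^n)$ be bounded and linear. Then, for $u_0\in L^p$ and $v_0\in L^q$,*

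$$\inf_{\eta\in L^{q'}}\int\big[\mathcal H^\circ(\omega,u_0+K\eta,\eta)-\eta\cdot v_0\big]d\mu=\inf_{\xi\in L^{p'}}\int\big[\mathcal H^\#(\omega,\xi,v_0+K^*\xi)-\xi\cdot u_0\big]d\mu.\tag{8.2}$$

*Proof.* If $\mathcal H$ is admissible, then $H=\int\mathcal H\,d\mu$ obeys (H1)–(H3) on $L^p\times L^q$. Its partial polars are the integrals of the pointwise ones [15, Theorem 14.60], so (8.2) is (4.1).

For an increasing sequence, the pointwise polars decrease to those of the limit, by Lemma 4.3. Monotone convergence then applies to both sides. ∎

Increasing limits allow interactions of arbitrary growth. If $g\ge0$ is finite and convex, its envelopes $g_k(u)=\inf_w[g(w)+k|u-w|]$ are non-negative, convex and Lipschitz, and they increase to $g$. Thus a product $g(u)\tilde g(v)$ of two such functions is the increasing limit of the separately convex functions $g_k(u)\tilde g_k(v)$, each of which is $O((1+|u|)(1+|v|))$.

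Consider the system

$$u-\Delta u=\mathcal H_v(x,u,v),\qquad v-\Delta v=\mathcal H_u(x,u,v)\qquad\text{in }\mathbb R^d.$$

With $q=p'$ and the non-compact operator $K=(1-\Delta)^{-1}$, Theorem 8.1 gives

$$\inf_{u\in W^{2,p}}\int\mathcal H^\circ(x,u,u-\Delta u)\,dx=\inf_{v\in W^{2,p'}}\int\mathcal H^\#(x,v-\Delta v,v)\,dx.$$

For Hamiltonians with separated variables, these are the reductions by inversion surveyed in [4]. Here $\mathcal H$ may contain any coupling $\lambda|u|^a|v|^b$ with $\lambda\ge0$ and $a,b\ge1$.

On a smooth bounded domain, the Dirichlet Green operator is compact from $L^{q'}$ to $L^p$ when $1/p+1/q>1-2/d$. For admissible $\mathcal H\ge\mathcal H(x,0,0)=0$, Theorem 5.2 then shows that the two reduced functionals have the same pass level.

## 9. EXAMPLE III: CLASSICAL AND STOCHASTIC DYNAMICAL SYSTEMS

Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$, with its augmented natural filtration. All processes below are progressively measurable and square integrable. Let $\mathcal H(t,\omega,u,(v,z))$ be progressively measurable and as in Theorem 8.1, with $p=q=2$. The first variable is $u\in\mathbb R^n$, and the second is $(v,z)\in\mathbb R^n\times\mathbb R^{n\times d}$.

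**Theorem 9.1.** *For $a\in\mathbb R^n$ and $g\in L^2(\mathcal F_1;\mathbb R^n)$, the following two problems have the same value:*

*(i) minimize $\mathbb E\big[\int_0^1\mathcal H^\circ(t,\omega,u,(b,\sigma))\,dt-g\cdot u_1\big]$ subject to $du=b\,dt+\sigma\,dB$ and $u_0=a$;*

*(ii) minimize $\mathbb E\big[\int_0^1\mathcal H^\#(t,\omega,\xi,(v,z))\,dt\big]-a\cdot v_0$ subject to $dv=-\xi\,dt+z\,dB$ and $v_1=g$.*

*In particular, the value of (i) is concave in $a$.*

*Proof.* Put $K(b,\sigma)_t=\int_0^tb\,ds+\int_0^t\sigma\,dB$. By martingale representation and Itô's formula, $K^*\xi$ is the solution $(v,z)$ of $dv=-\xi\,dt+z\,dB$ with $v_1=0$.

In (8.2), translate the first variable by the constant $a$. Translate the second by the martingale $\mathbb E[g\mid\mathcal F_t]$ together with its stochastic integrand. The linear terms become $\mathbb E[g\cdot(u_1-a)]$ and $a\cdot(v_0-\mathbb Eg)$. The constant $a\cdot\mathbb Eg$ cancels from the two sides. ∎

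This is a counterpart, for non-convex problems, of Bismut's duality [3]. The operator $K$ is not compact when $d\ge1$.

Without noise, the theorem equates the least actions in position and momentum space. It applies to

$$\mathcal H(t,u,v)=\tfrac12\sum_i m_i(u)v_i^2+V(t,u)$$

when the inverse masses $m_i\ge c>0$ are convex, and $V$ is continuous and convex in $u$ with $V\ge c|u|^2-C$. To see this, apply the envelopes of Section 8 to the products $(m_i-c)v_i^2$, and approximate $V$ by $\max(c|u|^2-C,V_k)$. In [2, Section 11], the anomalous dual of such a system is written down only for constant masses.

## 10. EXAMPLE IV: QUASICONVEXITY

Let $\mu$ be a probability measure. Let $\mathcal H(z,y)$ be admissible and independent of $\omega$, with $q=p'$, and put

$$W(z,w)=\mathcal H^\circ(z,w),\qquad W^\otimes(\zeta,y)=\mathcal H^\#(\zeta,y).$$

In the smooth, nondegenerate case,

$$W^\otimes(\zeta,y)=W(z,w)+\zeta\cdot z-y\cdot w,\qquad\text{where }\zeta=-W_z,\ y=W_w.$$

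Up to signs, $W^\otimes$ is therefore the classical Legendre transform of the non-convex function $W$.

**Theorem 10.1.** *For any bounded linear operator $K:L^p(\mu;\mathbb R^m)\to L^p(\mu;\mathbb R^n)$, the following are equivalent:*

*(i) $\int W(z+K\eta,\eta)\,d\mu\ge W(z,\int\eta\,d\mu)$ for all $z\in\mathbb R^n$ and $\eta\in L^p$;*

*(ii) $\int W^\otimes(\xi,y+K^*\xi)\,d\mu\ge W^\otimes(\int\xi\,d\mu,y)$ for all $y\in\mathbb R^m$ and $\xi\in L^{p'}$.*

*Proof.* Assume (i), and use (8.2) with the constants $u_0=z$ and $v_0=y$. Its left-hand side is at least

$$\inf_w\,[W(z,w)-w\cdot y]=-\mathcal H(z,y).$$

Hence, for every $\xi$,

$$\int W^\otimes(\xi,y+K^*\xi)\,d\mu\ge z\cdot\int\xi\,d\mu-\mathcal H(z,y).$$

Taking the supremum over $z$ gives (ii). The converse is symmetric. ∎

Identify the gradient of a map $u:\mathbb R^2\to\mathbb C^N$ with the pair $(\partial u,\bar\partial u)$. Functions on $\mathbb C^N\times\mathbb C^N$ are then functions of real $2N\times2$ matrices. A continuous function $W$ of $p$-growth is quasiconvex in Morrey's sense exactly when

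$$\int_{\mathbb T^2}W(z+\partial u,w+\bar\partial u)\ge W(z,w)$$

for all $z,w$ and all periodic $u\in W^{1,p}$; see [7, Chap. 5].

**Corollary.** *Let $1<p<\infty$, and let $\mathcal H:\mathbb C^N\times\mathbb C^N\to\mathbb R$ be separately convex, with*

$$c(|z|^p+|y|^{p'})-C\le\mathcal H(z,y)\le C(1+|z|^p+|y|^{p'})$$

*for some $c,C>0$. Then $\mathcal H^\circ$ is quasiconvex if and only if $\mathcal H^\#$ is quasiconvex.*

*Proof.* The two polars are continuous and have growth of orders $p$ and $p'$. Let $K$ be the periodic Beurling transform, the Fourier multiplier $\bar k/k$ with $K1=0$. It is bounded on $L^p$ by Calderón–Zygmund theory; see [1] for the planar operator.

Each $\eta\in L^p(\mathbb T^2)$ has the form $w+\bar\partial u$ with $w$ constant and $u\in W^{1,p}$, and then $K\eta=\partial u$. Likewise, each $\xi\in L^{p'}$ has the form $\zeta+\partial v$, and then $K^*\xi=\bar\partial v$. Statements (i) and (ii) of Theorem 10.1 are thus the quasiconvexity of $\mathcal H^\circ$ and of $\mathcal H^\#$, respectively. ∎
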